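# Self-Concordant Barriers for Polynomial Cone Programs That Are Convex Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that polynomial cone programs of fixed degree can be solved by an interior point method with no sum-of-squares certificate and no convexity outside the feasible set. Let $K$ be a proper cone with a $\nu$-self-concordant barrier, and let $G$ be a polynomial map of degree $d$ in $n$ variables. Let $S$ be a convex component of $\{x:G(x)\in-\operatorname{int}K\}$ that contains no line. If $G$ is $K$-convex merely on $S$, we construct a self-concordant barrier for $S$ with parameter $C_d\,n^6\nu$, where $C_d$ depends only on $d$. The construction also works under a weaker inequality with a constant $\kappa$, at the cost of a factor $\kappa^{11}$. This covers polynomials that have a concave positive power, such as Lorentzian polynomials, and cone-convex rational maps with such denominators. For bounded $S$ with a known interior point, we obtain a deterministic path-following method. In exact arithmetic, each of its steps takes time polynomial in the size of the dense coefficient array of $G$, together with $2n$ calls to the barrier of $K$.

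**Keywords** Polynomial cone programs · Self-concordant barriers · Interior point methods · Lorentzian polynomials

**Mathematics Subject Classification** 90C25 · 90C51 · 90C23

## 1 Introduction

A polynomial cone program minimizes a polynomial subject to a constraint $G(x)\in-K$, where $G$ is a polynomial map and $K$ is a convex cone. Jeyakumar and Li [1] proved that, when the data are SOS-convex and a regularity condition holds, the program has an exact conic linear relaxation. This brings it within reach of interior point methods.

SOS-convexity asks for two things beyond convexity of the program. The first is an algebraic certificate. Without it the relaxation can fail, since some convex forms are not sums of squares [2]. The second is convexity on all of $\mathbb R^n$. This excludes polynomials that are convex only on the region of interest, convex rational constraints after denominators are cleared, and inequalities such as $t^k\le p(x)$ for a Lorentzian form $p$ of degree $k$. For polynomial and rational constraints that are convex on a region, semidefinite representations have been obtained under additional curvature or sum-of-squares conditions [3,4].

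An interior point method does not need a relaxation, however. It needs a computable self-concordant barrier [5,6]. If $B$ is such a barrier for $K$, the obvious candidate is $B(-G(x))$. This candidate fails even for $1-x^4\ge0$: the second derivative of $-\log(1-x^4)$ vanishes at the origin, so no positive multiple of it is self-concordant.

The known remedies have limited scope. The composition rule of Nesterov and Nemirovskii [5, Ch. 5] requires the third derivative of $G$ to be controlled by the second. This holds for quadratic maps and for cubic maps on their region of convexity (see also [7]), but not in general from degree four on. Güler's barrier [8] requires a hyperbolic polynomial. The universal and entropic barriers [5,9] exist for every convex body, but they are defined by high-dimensional integrals over the body or its polars. Polynomial-time results for general convex polynomials have used the ellipsoid method, as in the work of Slot, Steurer and Wiedmer [10] on polyhedral constraints.

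Our aim is to show that $B(-G(x))$ can be repaired for polynomial maps of any fixed degree, using information about $G$ on the feasible set only. Let $S$ be a convex, line-free component of the strictly feasible set, and let $B$ have parameter $\nu$. We obtain the following results.

- (i) We introduce *barrier convexity with constant $\kappa$*, a second-order inequality imposed only at points of $S$. It holds with $\kappa=1$ when $G$ is $K$-convex on $S$. It also holds for nonconcave polynomials that have a concave positive power, and for cone-convex rational maps with such denominators. We prove that it passes to Gaussian averages concentrated near $S$, although every Gaussian gives mass to the complement of $S$.

- (ii) We prove that every barrier convex system of degree $d$ in $n$ variables has a self-concordant barrier with parameter $\vartheta\le C_d\,\kappa^{11}n^6\nu$. This barrier is the value of an explicit function of Gaussian moments at a distinguished critical point (Theorem 3.1).

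- (iii) We give a deterministic Newton scheme that evaluates the barrier. For bounded $S$ with a known interior point, it minimizes a linear function to accuracy $\varepsilon$ in $O(\sqrt\vartheta\log(1/\varepsilon))$ steps, up to a logarithmic dependence on $\vartheta$ and the scale of the data (Theorem 4.1).

The exponent of $n$ does not depend on the degree, and we have not optimized it. Some power of $n$ is necessary, since every barrier for the $\ell_4$ ball has parameter $\Omega(\sqrt n)$ [11, Lemma 11]. We do not claim a better running time than that of cutting-plane methods.

Optimizing the mean and Cholesky factor of a Gaussian against a log-determinant is standard in variational inference [12]. Defining a barrier through an auxiliary optimization problem follows Lee and Sidford [13]. The main difficulty here is that $G$ is uncontrolled outside $S$, so the lifted function need not be convex. We prove that it is self-concordant near one branch of critical points, and that this branch covers $S$ exactly once.

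Section 2 introduces barrier convexity and proves the Gaussian estimates. Section 3 constructs the barrier. Section 4 presents the algorithm.

## 2 Barrier Convexity and Gaussian Averages

Throughout, $K\subset\mathbb R^m$ is a closed, convex and pointed cone with nonempty interior. The map $G:\mathbb R^n\to\mathbb R^m$ is polynomial of degree at most $d$, where $d\ge2$. We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_F$ and $|\cdot|_{\rm op}$ for the Frobenius and operator norms. The constants in $\lesssim$ and $O(\cdot)$ depend only on $d$.

Let $B$ be a $C^3$ function with positive definite Hessian on an open convex set $\mathcal D$, and put $\|w\|_y=D^2B(y)[w,w]^{1/2}$. The function $B$ is *self-concordant* if it tends to $+\infty$ at the boundary of $\mathcal D$ and $|D^3B(y)[w,w,w]|\le2\|w\|_y^3$. It is a *$\nu$-self-concordant barrier* if also $|DB(y)[w]|\le\sqrt\nu\,\|w\|_y$, where $\nu\ge1$.

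We use the following standard facts [5, Ch. 2], [6, Ch. 5]. If $B$ is self-concordant, then $|D^3B(y)[u,u',u'']|\le2\|u\|_y\|u'\|_y\|u''\|_y$. If $a=\|w\|_y<1$, then $y+w\in\mathcal D$ and

$$
\begin{aligned}
(1-a)\|u\|_y\le\|u\|_{y+w}&\le(1-a)^{-1}\|u\|_y,\\|DB(y+w)[u]-DB(y)[u]|&\le\tfrac{a}{1-a}\|u\|_y,\\
|DB(y+w)[u]-DB(y)[u]-D^2B(y)[w,u]|&\le\tfrac{a^2}{1-a}\|u\|_y .
\end{aligned}\tag{1}
$$

From now on, $B$ is a $\nu$-self-concordant barrier on $\operatorname{int}K$. It then satisfies

$$\|w\|_y\le-DB(y)[w]\qquad\text{for all }w\in K.\tag{2}$$

We fix a convex connected component $S$ of $\{x:G(x)\in-\operatorname{int}K\}$ that contains no line, and put $f=B(-G)$ on $S$. Note that $f\to+\infty$ at the boundary of $S$.

**Definition 2.1** (Barrier convexity) The map $G$ is *barrier convex on $S$ with constant $\kappa\ge1$* if, for all $x\in S$ and $v\in\mathbb R^n$,

$$\|DG(x)v\|_{-G(x)}^2+\|D^2G(x)[v,v]\|_{-G(x)}\le\kappa\,D^2f(x)[v,v].\tag{3}$$

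Condition (3) implies that $f$ is convex on $S$. Suppose that $K$ is a product of cones and $B$ is the sum of their barriers. If (3) holds on $S$ for each block of $G$, then it holds for $G$ with the largest of the constants. The following classes can therefore be combined.

**Proposition 2.1** (Classes of barrier convex maps) *Let $0<\alpha\le1$.*

- (a) *If $G$ is $K$-convex on $S$, that is, $D^2G(x)[v,v]\in K$ for all $x\in S$ and all $v$, then (3) holds with $\kappa=1$.*
- (b) *Let $K=\mathbb R^m_+$, $B=-\sum_j\log y_j$ and $-G=(p_1,\dots,p_m)$. If each $p_j^\alpha$ is concave on $S$, then (3) holds with $\kappa=3/\alpha$.*
- (c) *Let $G=(A,-q)$, $K=K_0\times\mathbb R_+$ and $B(y,t)=B_0(y)-\log t$, where $B_0$ is a logarithmically homogeneous barrier for $K_0$. If $A/q$ is $K_0$-convex on $S$ and $q^\alpha$ is concave on $S$, then (3) holds with $\kappa=6/\alpha$.*

*Proof* Primes denote derivatives along $v$.

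(a) We have $f''=\|G'\|^2-DB(-G)[G'']$, and (2) applies to $w=G''$.

(b) It suffices to treat one polynomial $p$. Put $r=p'/p$ and $c=p''/p$. Concavity of $p^\alpha$ means $c\le(1-\alpha)r^2$. Hence $f''=r^2-c\ge\alpha r^2$. Since $|c|\le r^2+f''$, we obtain

$$r^2+|c|\le(3/\alpha)(r^2-c).\tag{4}$$

(c) Put $u=-A/q$, $r=q'/q$ and $c=q''/q$. Let $\nu_0$ be the parameter of $B_0$, and take norms at $u$. Homogeneity gives $f=B_0(u)-(\nu_0+1)\log q$ and $\|u\|^2=\nu_0$. By (a),

$$f''\ge\|u'\|^2+\|u''\|+(\nu_0+1)(r^2-c).$$

Again by homogeneity, the left side of (3) is at most

$$\|u'+ru\|^2+r^2+\|u''+2ru'+cu\|+|c|\le3\big(\|u'\|^2+\|u''\|\big)+2(\nu_0+1)(r^2+|c|).$$

Now apply (4) to $q$. □

### 2.1 Transfer to Gaussian Averages

For the rest of the paper we assume (3). It is convenient to include a quadratic regularization from the start. Given $x_0\in S$ and $\beta\ge0$, put

$$s(x)=\big(-G(x),\sqrt\beta\,(x-x_0)\big),\qquad \widehat B(y,w)=B(y)+\tfrac12|w|^2,\qquad \mathcal D=\operatorname{int}K\times\mathbb R^n .$$

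Then $\widehat B$ is self-concordant on $\mathcal D$, and $S$ is a component of $s^{-1}(\mathcal D)$. Inequality (3) holds for $s$, $\widehat B$ and $\widehat B\circ s$ with the same $\kappa$. The case $\beta=0$ is the original system.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. Let $P$ be a polynomial of degree at most $2d$ with values in a Euclidean space, and write $\|P\|_{L^p}$ for the $L^p$ norm of $P(g)$. We need three facts:

$$
\begin{gathered}
\|P\|_{L^8}\lesssim\|P\|_{L^1},\qquad \mathbb E[g_iP]=\mathbb E\,\partial_iP,\\
\|P-\mathbb EP\|_{L^2}^2\le\sum_i\|\partial_iP\|_{L^2}^2\le2d\,\|P-\mathbb EP\|_{L^2}^2 .
\end{gathered}\tag{5}
$$

The first follows from Gaussian hypercontractivity [14, Ch. 5], applied to the scalar polynomial $\|P\|^2$, and Hölder's inequality. The second is integration by parts. The third follows from the Hermite expansion.

Let $\theta\in(0,1)$ be a sufficiently small constant depending only on $d$. No implied constant below depends on $\theta$. Put

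$$\eta=\frac{\theta}{\kappa^2n},\qquad \tau=\frac{\eta^2}{\kappa n}=\frac{\theta^2}{\kappa^5n^3}.\tag{6}$$

A *lifted point* is a pair $z=(x,L)$, where $L$ is lower triangular with positive diagonal. When we work at such a point, we use *normalized coordinates*: we replace $s$ by $s(x+L\,\cdot)$ and $S$ by $L^{-1}(S-x)$.

Suppose that $\bar s=\mathbb E\,s(g)$ lies in $\mathcal D$. Then $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $D^2\widehat B(\bar s)$, and we put

$$
\lambda=D\widehat B(\bar s),\quad J=\mathbb E\,Ds(g),\quad Q(g)=Ds(g)-J,\quad V=\mathbb E\|s(g)-\bar s\|^2,
$$

$$
\pi(u)=\lambda s(u)+\tfrac12\|Ju\|^2,\qquad M=\mathbb E\,\nabla^2\pi(g).
$$

**Definition 2.2** (Admissible points) A lifted point is *admissible* for the given $\beta$ if $\bar s\in\mathcal D$ and

- (A1) $V\le\theta/(\kappa^4n)$;
- (A2) $\mathbb P(g\in S)\ge2/3$;
- (A3) $|M-\tau I|_{\rm op}\le\tau/4$.

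For $h\in\mathbb R^n$ and $H\in\mathbb R^{n\times n}$, put

$$v=h+Hg,\qquad s_k=D^ks(g)[v,\dots,v],\qquad \varrho=|h|+\sqrt n\,|H|_F .$$

The next lemma carries the convexity of the system from $S$ to the whole Gaussian. Errors from outside $S$ are absorbed because they are small relative to the quantity being estimated.

**Lemma 2.1** (Transfer of convexity) *At an admissible point, $\mathbb P(g\notin S)\le(2d+1)V$. Moreover, for all $h$ and $H$, the quantities $X=\|s_1\|^2+\|s_2\|$ and $W=\|s_1\|^2+\lambda s_2$ satisfy*

$$\mathbb EX+\mathbb E|W|\lesssim\kappa\,\mathbb EW .$$

*Proof* Let $g'$ be an independent copy of $g$, and put $T(t)=s(g\cos t+g'\sin t)-\bar s$. This is a trigonometric polynomial of degree at most $d$. So $\sup_t\|T(t)\|^2$ is at most $2d+1$ times the mean of $\|T\|^2$ over a period. That mean has expectation $V$.

Hence, with probability at least $1-(2d+1)V$, we have $\sup_t\|T(t)\|<1$. In that event the whole curve $g\cos t+g'\sin t$ lies in $s^{-1}(\mathcal D)$, so $g$ and $g'$ lie in the same component. Therefore

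$$2\,\mathbb P(g\in S)\,\mathbb P(g\notin S)\le(2d+1)V,$$

and the first claim follows from (A2).

Let $E$ be the event that $g\in S$ and $\|s(g)-\bar s\|\le1/(10\kappa)$. By the first claim and Markov's inequality, $\mathbb P(E^c)\lesssim\kappa^2V$. On $E$, (1) gives

$$\big|D^2(\widehat B\circ s)(g)[v,v]-W\big|\le\frac{3}{10\kappa}X.$$

With (3) and (1), this gives $0.81X\le\kappa W+0.3X$. Thus $Y=X+|W|$ satisfies $Y\le3\kappa W$ on $E$.

Off $E$ we have $Y-3\kappa W\le4\kappa Y$. Also $\|Y\|_{L^2}\lesssim\mathbb EY$, by (5) applied to each term of $Y$. Hence

$$\mathbb EY\le3\kappa\,\mathbb EW+4\kappa\,\mathbb P(E^c)^{1/2}\|Y\|_{L^2}\le3\kappa\,\mathbb EW+O(\kappa^2\sqrt V)\,\mathbb EY .$$

By (A1), $\kappa^2\sqrt V\le\sqrt\theta$, so the last term can be absorbed into the left side. □

**Lemma 2.2** (Moment bounds) *At an admissible point, $V\lesssim\eta^2$. For all $h$ and $H$,*

$$
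\begin{gathered}
\|s_1\|_{L^2}+\|Jv\|_{L^2}\lesssim\sqrt{\kappa\tau}\,\varrho,\qquad \|Qv\|_{L^2}\lesssim\eta\sqrt{\kappa\tau}\,\varrho,\\
\|s_k\|_{L^2}+\|\lambda s_k\|_{L^2}\lesssim\kappa\tau\varrho^k\quad(k=2,3).
\end{gathered}
$$

*The last bounds also hold with different affine fields in the $k$ arguments, with $\varrho^k$ replaced by the corresponding product. In particular, (A1) and (A2) hold strictly at every admissible point.*

*Proof* Let $c$ be the maximum of $\|D^2s[e,e']\|_{L^2}$ over unit vectors $e,e'$. Let $e_1,\dots,e_n$ be the standard basis. For a unit vector $e$, (5) gives

$$
\|Qe\|_{L^2}^2\le\sum_j\|D^2s[e,e_j]\|_{L^2}^2\le c\sqrt n\Big(\sum_j\|D^2s[e,e_j]\|_{L^2}^2\Big)^{1/2}\lesssim c\sqrt{nV}.
$$

For the constant field $v=e$, we have $\mathbb EW=e^TMe+\|Qe\|_{L^2}^2$. Lemma 2.1, (A3), (5) and polarization now give

$$c\lesssim\kappa\big(\tau+c\sqrt{nV}\big).$$

Since $\kappa\sqrt{nV}\le\sqrt\theta$, it follows that $c\lesssim\kappa\tau$, and then that $\mathbb EW\lesssim\tau$.

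Lemma 2.1 therefore bounds $\|Ds\,e\|_{L^2}^2$ and $\|\lambda D^2s[e,e']\|_{L^2}$ by $O(\kappa\tau)$. By (5), one more differentiation in a unit direction increases an $L^2$ norm by at most a constant factor. Furthermore,

$$\|Qe\|_{L^2}^2\le nc^2\lesssim\eta^2\kappa\tau,\qquad V\le\sum_j\|Ds\,e_j\|_{L^2}^2\lesssim n\kappa\tau=\eta^2 .$$

This proves the bounds for constant fields.

For a general field, the singular value decomposition of $H$ gives $v=\sum_ic_i\phi_iu_i$. Here each $u_i$ is a fixed unit vector, each $\phi_i$ is $1$ or a standard normal variable, $c_i\ge0$, and $\sum_ic_i\le\varrho$. Multilinearity, Hölder's inequality and (5) give the stated bounds.

Finally, $\eta^2\le\theta\cdot\theta/(\kappa^4n)$, so (A1) is strict. Lemma 2.1 then shows that (A2) is strict. □

For $x\in S$, let $R(x)$ be the diameter of $S\cap(2x-S)$. Since $S$ contains no line, there are $n$ affine functions that are nonnegative on $S$ and have independent linear parts. It follows that $R(x)$ is bounded on bounded subsets of $S$.

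**Lemma 2.3** (Location of admissible points) *Let $(x,L)$ be admissible, and put $\bar y=-\mathbb E\,G(x+Lg)$. Then*

$$x\in S,\qquad |L|_{\rm op}\le R(x),\qquad |B(\bar y)-f(x)|\le3\sqrt\nu .$$

*Proof* By Lemma 2.1, both points $x\pm Lg$ lie in $S$ with probability at least $2/3$. So $x\in S$, and $|Lg|\le R(x)/2$ with probability at least $2/3$. A standard normal variable has modulus at most $1/2$ with probability less than $2/3$. Hence $|L^Te|\le R(x)$ for every unit vector $e$.

Now use normalized coordinates. Lemma 2.2 with $(h,H)=(0,I)$ gives $\|Ds(g)g\|_{L^2}\lesssim\eta\sqrt n\le\theta$. So there is a point $u$ with

$$\pm u\in S,\qquad \|s(\pm u)-\bar s\|\le\tfrac12,\qquad \|Ds(u)u\|\le1 .$$

By (1) and the barrier inequality for $B$, we have $|f(\pm u)-B(\bar y)|\le\sqrt\nu$ and $|Df(u)[u]|\le2\sqrt\nu$. Convexity of $f$ on $S$ gives

$$f(u)-Df(u)[u]\le f(0)\le\tfrac12\big(f(u)+f(-u)\big),$$

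and the last claim follows. □

## 3 Self-Concordant Barriers

Let $\omega$ be uniformly distributed on the $2n$ vectors $\pm\sqrt n\,e_i$. Thus $\mathbb E_\omega\omega=0$ and $\mathbb E_\omega\omega\omega^T=I$. Define

$$
\sigma_\omega=\mathbb E_g\big[(1+\omega^Tg)\,s(x+Lg)\big],\qquad
\Phi_\beta(x,L)=\mathbb E_\omega\widehat B(\sigma_\omega)-\tau\sum_i\log L_{ii},
$$

and put $\Psi_\beta=\tau^{-2}\Phi_\beta$. Explicitly,

$$
\Psi_0(x,L)=\frac1{2n\tau^2}\sum_{i=1}^n\sum_{\pm}B\Big(-\mathbb E\big[(1\pm\sqrt n\,g_i)\,G(x+Lg)\big]\Big)-\frac1\tau\sum_{i=1}^n\log L_{ii},\tag{7}
$$

$$
\Psi_\beta=\Psi_0+\beta\tau^{-2}q,\qquad q=\tfrac12\big(|x-x_0|^2+|L|_F^2\big).
$$

The arguments of $B$ in (7) are polynomials in $(x,L)$. At an admissible point, $\sigma_\omega=\bar s+J\omega$ and $\|J\omega\|\lesssim\sqrt{n\kappa\tau}=\eta$. So $\Psi_\beta$ is defined and $C^3$ near every admissible point.

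A direction at $z=(x,L)$ is written $\zeta=(Lh,LH)$, where $H$ is lower triangular. We put $\|\zeta\|_z^2=D^2\Psi_\beta(z)[\zeta,\zeta]$.

**Proposition 3.1** (Local self-concordance) *There is a number $\vartheta=C_d\,\kappa^{11}n^6\nu\ge\nu\tau^{-2}$ such that the following hold at every admissible point $z$.*

- (a) *The Hessian of $\Psi_\beta$ is positive definite. Moreover, $\varrho\lesssim\eta\|\zeta\|_z$ and $\|s_1\|_{L^2}\lesssim\tau\sqrt\kappa\,\|\zeta\|_z$.*
- (b) *$|D^3\Psi_\beta(z)[\zeta,\zeta,\zeta]|\le2\|\zeta\|_z^3$.*
- (c) *$|D\Psi_0(z)[\zeta]|\le\sqrt\vartheta\,\|\zeta\|_z$.*
- (d) *If $|D\Psi_\beta(z)[\zeta]|\le\|\zeta\|_z$ for all $\zeta$ with $h=0$, then $|M-\tau I|_{\rm op}\lesssim\theta\tau$.*

*Proof* Primes denote derivatives along $z+t\zeta$ at $t=0$, and we write $\Phi=\Phi_\beta$. We have $\sigma_\omega^{(k)}=\mathbb E_g[(1+\omega^Tg)s_k]$. Let $\Pi$ be the orthogonal projection in $L^2$ onto affine functions of $g$. Then

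$$
\mathbb E_\omega\sigma_\omega^{(k)}=\mathbb Es_k,\qquad
\mathbb E_\omega\|\sigma_\omega^{(k)}\|^2=\|\Pi s_k\|_{L^2}^2,\qquad
\|\sigma_\omega^{(k)}\|\le\sqrt{n+1}\,\|s_k\|_{L^2}.\tag{8}
$$

(a) For arbitrary $h$ and $H$, put

$$b(h,H)=\mathbb E\,D^2\pi(g)[v,v]=\lambda\mathbb Es_2+\|Jv\|_{L^2}^2,\qquad \Delta=\eta\kappa\tau\varrho^2 .$$

We have $s_1=Jv+Qv$ and $\Pi Jv=Jv$. By Lemma 2.2, both $\|s_1\|_{L^2}^2$ and $\|\Pi s_1\|_{L^2}^2$ differ from $\|Jv\|_{L^2}^2$ by $O(\Delta)$. Since $\mathbb EW\ge0$ by Lemma 2.1,

$$\mathbb EW=b(h,H)+O(\Delta),\qquad b(h,H)\ge-O(\Delta).\tag{9}$$

Now let $H$ be lower triangular. Then

$$\Phi''=\mathbb E_\omega\Big\{D^2\widehat B(\sigma_\omega)[\sigma_\omega',\sigma_\omega']+D\widehat B(\sigma_\omega)[\sigma_\omega'']\Big\}+\tau\sum_iH_{ii}^2 .$$

By (1), (8) and Lemma 2.2, replacing the base point $\sigma_\omega$ by $\bar s$ changes this by $O(\Delta)$. Hence

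$$\Phi''=N+O(\Delta),\qquad N:=b(h,H)+\tau\sum_iH_{ii}^2 .\tag{10}$$

We next bound $N$ from below. Integration by parts gives

$$
b(h,H)=h^TMh+\operatorname{tr}(H^TMH)+2\sum_{i,j,k}h_iH_{jk}\,\mathbb E\pi_{ijk}+\sum_{i,j,k,l}H_{ik}H_{jl}\,\mathbb E\pi_{ijkl},
$$

where subscripts on $\pi$ denote partial derivatives. The last two sums depend on $H$ only through $T=(H+H^T)/2$. Therefore

$$b(h,H)-b(h,T)=\operatorname{tr}(H^TMH)-\operatorname{tr}(TMT).$$

Put $a_0=\sum_iH_{ii}^2$ and $a_1=\sum_{i>j}H_{ij}^2$. Then $|H|_F^2=a_0+a_1$ and $|T|_F^2=a_0+a_1/2$. Applying (9) to $(h,T)$ and using (A3), we obtain

$$
N+O(\Delta)\ge\tau\Big(\tfrac34(a_0+a_1)-\tfrac54\big(a_0+\tfrac12a_1\big)+a_0\Big)\ge\frac\tau8|H|_F^2 .
$$

To control $h$, use the parallelogram identity

$$b(h,0)+b(h,2H)=2b(h,H)+2b(0,H).$$

Here $b(h,0)\ge\frac34\tau|h|^2$ by (A3), $b(h,2H)\ge-O(\Delta)$ by (9), and $b(0,H)\lesssim\kappa\tau n|H|_F^2$ by Lemma 2.2. Combining these bounds gives

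$$\tau\varrho^2\lesssim\kappa n\big(N+O(\Delta)\big).$$

By (6), $\kappa n\Delta=\theta\tau\varrho^2$, so the error term can be absorbed. With (10), we conclude that

$$\tau\varrho^2\lesssim\kappa n\,\Phi'',\qquad \Delta\lesssim\theta\,\Phi''.\tag{11}$$

Since $\Phi''=\tau^2\|\zeta\|_z^2$, the first inequality says that $\varrho\lesssim\eta\|\zeta\|_z$. Lemma 2.1 and (9)–(11) give $\|s_1\|_{L^2}^2\lesssim\kappa\,\mathbb EW\lesssim\kappa\Phi''$. This proves (a).

(b) We have

$$
\Phi'''=\mathbb E_\omega\Big\{D^3\widehat B(\sigma_\omega)[\sigma_\omega',\sigma_\omega',\sigma_\omega']+3D^2\widehat B(\sigma_\omega)[\sigma_\omega',\sigma_\omega'']+D\widehat B(\sigma_\omega)[\sigma_\omega''']\Big\}-2\tau\sum_iH_{ii}^3 .
$$

By (8) and Lemma 2.2, $\|\sigma_\omega'\|\lesssim\eta\varrho$. So the first two terms are $O(\eta\kappa\tau\varrho^3)$. The third is $\lambda\mathbb Es_3+O(\eta\|s_3\|_{L^2})$. Thus $|\Phi'''|\lesssim\kappa\tau\varrho^3$. By (a) and (6),

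$$|\Psi_\beta'''|\lesssim\kappa\tau^{-1}\eta^3\|\zeta\|_z^3=\theta\|\zeta\|_z^3 .$$

(c) The barrier inequality for $B$, together with (1) and (8), gives

$$|\Phi_0'|\lesssim\sqrt\nu\,\|s_1\|_{L^2}+\tau\sqrt n\,|H|_F .$$

By (a), the right side is $O(\tau\sqrt{\kappa\nu}\,\|\zeta\|_z)$. So we may take $\vartheta$ to be a constant multiple of $\kappa\nu\tau^{-2}=\theta^{-4}\kappa^{11}n^6\nu$.

(d) Let $h=0$. By (1), we have $D\widehat B(\sigma_\omega)=\lambda+\langle J\omega,\cdot\rangle$ up to a functional of norm $O(\eta^2)$. Integration by parts gives

$$\lambda\mathbb Es_1=\operatorname{tr}\big(H\,\mathbb E\nabla^2(\lambda s)\big).$$

Also

$$\mathbb E_\omega\langle J\omega,\sigma_\omega'\rangle=\mathbb E\langle Jg,s_1\rangle=\mathbb E\langle Jg,JHg\rangle+\mathbb E\langle Jg,Qv\rangle .$$

Since $\|Jg\|_{L^2}\lesssim\eta$, Lemma 2.2 yields

$$\Phi'=\operatorname{tr}\big((M-\tau I)H\big)+O\big(\eta^2\sqrt{\kappa\tau}\,\varrho\big).$$

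Given a unit vector $e$, let $H$ be the lower triangular matrix whose symmetric part is $ee^T$. Then $|H|_F^2\le2$ and $\varrho\le\sqrt{2n}$. So

$$\Phi'=e^TMe-\tau+O(\eta^3),\qquad \eta^3\le\theta\tau .$$

By (10) and Lemma 2.2, $\Phi''\lesssim\kappa\tau\varrho^2\lesssim\eta^2$. The hypothesis of (d) says that $|\Phi'|\le\tau\sqrt{\Phi''}$, which is $O(\tau\eta)$. Hence $|e^TMe-\tau|\lesssim\theta\tau$. □

We now pass from these local estimates to a barrier on the whole of $S$.

**Theorem 3.1** (Barriers for barrier convex systems) *Let $K$ be a proper cone with a $\nu$-self-concordant barrier $B$, and let $G$ be a polynomial map on $\mathbb R^n$ of degree at most $d$. Let $S$ be a convex component of $\{x:G(x)\in-\operatorname{int}K\}$ that contains no line. Suppose that $G$ is barrier convex on $S$ with constant $\kappa$.*

*Then, for each $x\in S$, the function $\Psi_0(x,\cdot)$ in (7) has exactly one critical point $L(x)$ such that $(x,L(x))$ is admissible. The function*

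$$F(x)=\Psi_0\big(x,L(x)\big)$$

*is a $\vartheta$-self-concordant barrier on $S$, where $\vartheta=C_d\,\kappa^{11}n^6\nu$.*

*Proof* Let $\mathcal Z$ be the set of triples $(x,\beta,L)$ such that $(x,L)$ is admissible for $\beta$ and $D_L\Psi_\beta(x,L)=0$. By Lemma 2.3, $\mathcal Z$ projects into $S\times[0,\infty)$. We show that this projection is a bijection.

*The projection is a local homeomorphism.* At a point of $\mathcal Z$, conditions (A1)–(A3) hold strictly, by Lemma 2.2 and Proposition 3.1(d). The quantities in these conditions are continuous in $(x,\beta,L)$. The Hessian in $L$ is positive definite by Proposition 3.1(a). So the implicit function theorem applies, and it gives local sections of class $C^2$.

*The projection is proper.* Let $(x,\beta)$ range over a compact subset of $S\times[0,\infty)$. By Lemma 2.3, the matrices $L$ are bounded, and so are the values $B(\bar y)$. Hence $\bar s$ stays in a compact subset of $\mathcal D$. In the original coordinates we then have $M=L^TM_0L$ with $M_0$ bounded. So (A3) forces $L^{-1}$ to be bounded. The conditions defining $\mathcal Z$ are preserved under limits in this range, which proves properness.

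A proper local homeomorphism into a connected, locally compact Hausdorff space has fibers of constant finite cardinality. It remains to count one fiber.

*The fiber over $(x_0,\beta)$ is a single point for large $\beta$.* Lemma 2.2, applied to the second block of $s$, gives $\beta|Le|^2\lesssim\kappa\tau$ for unit vectors $e$. So $\widetilde L=\sqrt{\beta/\tau}\,L$ lies in a fixed bounded convex set of lower triangular matrices with positive diagonal. We choose this set to contain $I$ in its interior. On it,

$$\Phi_\beta(x_0,L)=\tau\Big(\tfrac12|\widetilde L|_F^2-\sum_i\log\widetilde L_{ii}\Big)+\text{const}+E_\beta(\widetilde L),$$

where $E_\beta\to0$ uniformly, together with its first two derivatives, as $\beta\to\infty$.

For large $\beta$, this function is strongly convex and has exactly one critical point, which tends to $I$. At that point, $V\to n\tau$, $M\to\tau I$ and $\mathbb P(x_0+Lg\in S)\to1$. So the point is admissible. This proves that $L(x)$ exists, is unique, and is of class $C^2$.

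*The barrier inequalities.* Since $\nabla F(x)=\nabla_x\Psi_0(x,L(x))$, the function $F$ is $C^3$. Fix a direction $u$ and put $z(t)=(x+tu,L(x+tu))$.

Differentiating $D_L\Psi_0(z(t))=0$ shows that $D^2\Psi_0[z',\xi]=0$ for every direction $\xi$ that moves only $L$. The vector $z''$ is such a direction. Therefore the first three derivatives of $F(x+tu)$ are

$$D\Psi_0[z'],\qquad D^2\Psi_0[z',z'],\qquad D^3\Psi_0[z',z',z'].$$

Parts (a)–(c) of Proposition 3.1 give positive definiteness and both barrier inequalities.

Finally, $|B(\bar y)-\tau^2F(x)-\tau\sum_i\log L_{ii}|\le\sqrt\nu$ by (1). With Lemma 2.3, this gives

$$\tau^2F(x)\ge f(x)-4\sqrt\nu-\tau n\log R(x).$$

So $F\to+\infty$ at the boundary of $S$. □

Proposition 2.1 now gives the following consequences. In each of them, $S$ is a convex, line-free component of the strictly feasible set.

**Corollary 3.1** (Convexity on the feasible set) *If $G$ is $K$-convex on $S$, then $F$ is a barrier for $S$ with parameter $C_d\,n^6\nu$.*

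This includes a polynomial constraint that is convex only on a domain cut out by the other constraints. It also includes one that is convex only on its own feasible set.

**Corollary 3.2** (Power-concave and rational constraints) *Let $0<\alpha\le1$.*

- (a) *Suppose that $S$ is a component of $\{p_1>0,\dots,p_m>0\}$, where $\deg p_j\le d$ and each $p_j^\alpha$ is concave on $S$. Then $F$ has parameter $O(\alpha^{-11}n^6m)$.*
- (b) *Suppose that $S$ is a component of $\{q>0,\ A/q\in-\operatorname{int}K_0\}$ as in Proposition 2.1(c), where $A$ and $q$ have degree at most $d$ and $B_0$ has parameter $\nu_0$. Then $F$ has parameter $O(\alpha^{-11}n^6\nu_0)$.*

*Example 3.1* (Lorentzian cones) Let $p$ be a form of degree $d$ that is positive and log-concave on the open orthant. Every nonzero Lorentzian polynomial has this property [15]. By homogeneity, $p^{1/d}$ is concave there.

The function $(a,t)\mapsto(a^d-t^d)^{1/d}$ is concave and nondecreasing in $a$ for $0\le t\le a$. Hence $(p(x)-t^d)^{1/d}$ is concave on the cone

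$$\{(x,t):x>0,\ t>0,\ p(x)>t^d\}.$$

Corollary 3.2(a), with $\alpha=1/d$ and $n+2$ constraints, gives a barrier for this cone with parameter $O(n^7)$. The polynomial $p$ need not be hyperbolic.

## 4 A Path-Following Method

We now work directly with the explicit function $\Psi_\beta$. The method never tests admissibility. The next lemma shows that its iterates are admissible automatically.

**Lemma 4.1** (Stability of admissibility) *Let $z$ be admissible, with $|M-\tau I|_{\rm op}\le\tau/8$. Then every $z+\zeta$ with $\|\zeta\|_z\le1/2$ is admissible.*

*Proof* Consider an initial part of the segment $z+t\zeta$, $0\le t\le1$, on which all points are admissible. On this part, Proposition 3.1(b) gives

$$\|\zeta\|_{z+t\zeta}\le\frac{\|\zeta\|_z}{1-t\|\zeta\|_z}\le1 .$$

So $\varrho\lesssim\eta$ in the normalized coordinates of each of its points. It follows that $\bar s$ moves with speed $O(\eta)$ in the local norm of $\widehat B$, and that $L$ moves with relative speed $O(\eta)$. Thus $\bar s$ stays in a compact subset of $\mathcal D$, and the diagonal of $L$ stays bounded away from zero.

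For a unit vector $e$, the derivative of $e^TMe$ along the segment is

$$
2e^TMHe+\lambda\mathbb ED^3s[e,e,v]+\big\langle\mathbb Es_1,\mathbb ED^2s[e,e]\big\rangle+2\big\langle Je,\mathbb ED^2s[e,v]\big\rangle+D^3\widehat B(\bar s)[\mathbb Es_1,Je,Je].
$$

By Lemma 2.2, this is $O(\kappa\tau\varrho)=O(\theta\tau)$. So (A3) remains strict. Conditions (A1) and (A2) are strict at every admissible point. The set of $t$ up to which the segment is admissible is therefore both open and closed in $[0,1]$. □

The input of the method consists of the coefficients of $G$, a constant $\kappa$ for which (3) holds, a point $x_0\in S$, and a number $r>0$ such that

$$\|G(x_0+u)-G(x_0)\|_{-G(x_0)}\le\tfrac12\qquad\text{for }|u|\le r.\tag{12}$$

By (1), this ball about $x_0$ lies in $S$.

**Theorem 4.1** (Optimization and evaluation) *Under the assumptions of Theorem 3.1 and (12), the following hold in exact arithmetic.*

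- (a) *Let $S$ have diameter at most $R$, let $c\in\mathbb R^n$, and let $0<\varepsilon\le R|c|$. Then a point $x\in S$ with $c^Tx\le\inf_Sc^Tx+\varepsilon$ can be found in*
$$O\Big(\sqrt\vartheta\,\log\frac{\vartheta R^2|c|}{r\varepsilon}\Big)$$
*Newton steps.*

- (b) *Let $R\ge R(x_0)$ and $0<\varepsilon<1/10$. Then $F(x_0)$ can be computed to accuracy $\varepsilon$ in*
$$O\big(\sqrt\vartheta\,\log(\vartheta R/r)+\log\log(1/\varepsilon)\big)$$
*Newton steps.*

*Each step uses $2n$ evaluations of $B$ and its first two derivatives, and a number of arithmetic operations polynomial in $m$ and $\binom{n+d}{d}$.*

*Proof* The arguments of $B$ in (7), and their first two derivatives, are obtained by expanding $G(x+Lg)$ and inserting Gaussian moments. The Newton system has order $n(n+3)/2$. This gives the cost of one step.

(a) Consider the functions $\Psi_\beta+t\,c^Tx$. The Newton decrement at $z$ is the norm of the differential that is dual to $\|\cdot\|_z$. We denote this dual norm by $\|\cdot\|_z^*$. Call $z$ *centered* if it is admissible and its decrement is at most $1/10$.

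The linear term does not involve $L$. So Proposition 3.1(d) gives $|M-\tau I|_{\rm op}\lesssim\theta\tau$ at every admissible point with decrement at most $1$. By Lemma 4.1, the function is then self-concordant on the ball of local radius $1/2$ about that point.

If the decrement is $\delta\le1/5$, a Newton step reduces it to at most $(\delta/(1-\delta))^2\le1/16$ [6, Sect. 5.2]. The proof of this estimate uses self-concordance only along the step. Thus one Newton step restores centrality after any change of parameters that keeps the point admissible and the decrement at most $1/5$.

*Start.* Put $a=\tau^2/\nu$, and take

$$x=x_0,\qquad L=arI,\qquad \beta=\tau/(ar)^2,\qquad t=0 .$$

By (12) and polarization, the $k$th derivatives of $G$ at the origin of the normalized coordinates are $O(a^k)$ in unit directions, for $1\le k\le d$. Since $a\sqrt n$ is small, the local norms at $-G(x_0)$ and at $\bar y$ are comparable. The first two derivatives of $G$ in unit directions therefore have $L^2$ norms $O(a)$ and $O(a^2)$. Hence

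$$V\lesssim na^2+n\tau,\qquad \mathbb P(g\in S)\ge1-na^2,\qquad |M-\tau I|_{\rm op}\lesssim\sqrt\nu\,a^2,$$

and the point is admissible.

The function $\beta q-\tau\sum_i\log L_{ii}$ is stationary at this point. The remaining part of $\Psi_\beta$ has directional derivative $O(\tau^{-2}\sqrt\nu\,a\varrho)$, which is $O(\eta\|\zeta\|_z)$ by Proposition 3.1(a). So the starting point is centered.

*Decreasing $\beta$.* Put $\gamma=1/(20\sqrt\vartheta)$, and replace $\beta$ by $(1-\gamma)\beta$ at a centered point. By Proposition 3.1(c),

$$\beta\tau^{-2}\|Dq\|_z^*\le\sqrt\vartheta+\tfrac1{10}.$$

The quantity $\beta D^2q[\zeta,\zeta]$ is the contribution of the second block of $s$ to $\|s_1\|_{L^2}^2$. So by Proposition 3.1(a), the Hessian changes by a factor $1-O(\kappa\gamma)$. By Lemma 2.2, $M$ changes by $O(\kappa\gamma\tau)$. The variance $V$ decreases.

Since $\kappa\gamma\le\theta$, the point remains admissible and its decrement is at most $1/5$. We take one Newton step and repeat. After $O(\sqrt\vartheta\log(\vartheta R/r))$ steps we have $\beta\le\tau^2/R^2$.

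*Switching to the objective.* Now set $\beta=0$ and $t=1/(R|c|)$. By Lemma 2.3, $|L|_{\rm op}\le R$ and $|x-x_0|\le R$. So $M$ changes by at most $\tau^2$. The first derivative of the function changes by $O(\varrho)$, and the second by $O(\varrho^2)$. Since $\varrho\lesssim\eta\|\zeta\|_z$, one Newton step again restores centrality.

*Increasing $t$.* At a centered point, Proposition 3.1(c) gives $t\|c\|_z^*\le\sqrt\vartheta+1/10$. We may therefore multiply $t$ by $1+\gamma$ before each Newton step. We stop when $t\ge2\vartheta/\varepsilon$.

Let $z=(x,L)$ be the final point. Further Newton steps with $t$ fixed would converge quadratically to an admissible critical point $z^*=(x^*,L^*)$ with $\|z-z^*\|_z\le1/4$. By Theorem 3.1, $L^*=L(x^*)$, and $x^*$ minimizes $F+t\,c^Tx$.

The standard bound on the central path of a $\vartheta$-barrier gives $c^Tx^*-\inf_Sc^Tx\le\vartheta/t$ [6, Sect. 5.3]. Also

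$$t\,|c^T(x-x^*)|\le\tfrac14\big(\sqrt\vartheta+\tfrac1{10}\big)\le\vartheta .$$

So the total error is at most $2\vartheta/t\le\varepsilon$.

(b) Keep $x=x_0$ fixed and $t=0$ throughout. All the estimates above hold on the subspace $h=0$, and $|L|_{\rm op}\le R(x_0)$. Once $\beta$ has been set to zero, Newton's method converges quadratically to an admissible critical point of $\Psi_0(x_0,\cdot)$. By Theorem 3.1, this point is $L(x_0)$. At decrement $\delta\le1/10$, the error in the function value is $O(\delta^2)$. □

*Remark 4.1* (Polynomial objectives) Let $f_0$ be a polynomial of degree at most $d$ that is convex on the bounded set $S$. To minimize it, add a variable $u$ and the constraints $f_0(x)<u<u_{\max}$, where $u_{\max}>f_0(x_0)$. By Proposition 2.1(a), this preserves $\kappa$. It increases $n$ by one and $\nu$ by two.

## 5 Conclusions

We have shown that barrier convexity on the feasible set is enough to obtain a deterministic, computable self-concordant barrier for a polynomial cone constraint of fixed degree. Neither SOS-convexity nor global convexity is needed. The class includes constraints that are cone-convex only where they are satisfied, power-concave polynomial constraints, and cone-convex rational constraints with power-concave denominators.

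Two questions remain open. The first is the smallest possible exponent of $n$ in Theorem 3.1. The second is whether the theorem survives when (3) is replaced by convexity of $B(-G)$ alone, or by convexity of the set $S$ alone.
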